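\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lap}{\mathsf{Lap}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indist}{\stackrel{\mathcal D}{\longrightarrow}}

\title{Private, Efficient Point Estimators\\ from a Single Scoring Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smith (2008) showed that a regular parametric model has a
\emph{differentially private} estimator with the same limiting
distribution and asymptotic mean squared error as the maximum likelihood
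estimator. His proof rests on the higher-order asymptotics of maximum
likelihood.

We give a short, self-contained proof that uses no result about maximum
likelihood. A few noisy counts locate the parameter, and one noisy average
of a bounded function corrects this first guess. The argument recovers
Smith's error bound, and it relaxes his condition on the privacy parameter
from $\eps=\omega(n^{-1/6})$ to $\eps=\omega(n^{-1/2})$.
\end{abstract}

\section{Introduction}

An estimate computed from sensitive records should reveal much about the
population and little about any one record. \emph{Differential
privacy}~\cite{DMNS06} makes the second demand precise. Smith~\cite{Smith08}
proved that in a regular parametric model it can be met at no first-order
cost: from $n$ samples one can compute an $\eps$-differentially private
estimate of the parameter $\theta$ with mean squared error
\begin{equation}\label{eq:smith}
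\frac{1+O(n^{-1/5}\eps^{-6/5})}{nI(\theta)},
\end{equation}
where $I$ is the Fisher information. Efficiency is therefore possible even
as $\eps\to0$. This paper gives an elementary proof of that theorem.

\paragraph{Differential Privacy and Estimation}
Smith uses the sample-and-aggregate method~\cite{NRS07}. He averages
bias-corrected maximum likelihood estimators (MLEs) over blocks of the
data and adds noise. The calculation is brief once two facts are granted:
the MLE is asymptotically normal, with convergence of second moments, and
its corrected version has bias $O(n^{-3/2})$. These facts are quoted
without proof~\cite[Lemmas 2.1 and 2.2]{Smith08}, and they carry most of
the difficulty. The usual derivation needs consistency of the MLE, a
higher-order stochastic expansion, and tail bounds that justify taking
expectations in that expansion.

Smith's later work~\cite{Smith11} treats general statistics with a private
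Winsorized mean, taking the asymptotics of the underlying statistic as a
hypothesis. Other approaches use additional structure, such as a bounded
monotone estimating function~\cite{CH12}, a convex loss~\cite{RA19,CCA26},
or a bounded sufficient statistic in an exponential family. In the last
case the condition $n\eps^2\to\infty$ is familiar; see for
example~\cite{AP26}. Avella-Medina~\cite[Section 3.5]{AM21} obtains the
efficient limit law under the weaker $(\eps,\delta)$ notion of privacy, by
combining smooth sensitivity with the asymptotics of truncated likelihood
equations.

\paragraph{Our Contribution}
We prove the theorem directly from explicit conditions on the density,
with $\eps^{-2/5}$ in place of $\eps^{-6/5}$ for $\eps\le1$ and $n\eps^2$
large. The estimator uses a small part of the sample to obtain a private
first guess. Given that guess, the output is an average of bounded
i.i.d.\ variables plus noise. Privacy follows from boundedness, and
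accuracy is a computation of one mean and one variance. Both are read off
from Taylor's formula for $\theta\mapsto\E_\theta g$, where $g$ is a
\emph{fixed} bounded function. No likelihood is maximized, and the proof
needs no stochastic expansion, uniform law of large numbers, or tail bound
for an estimator.

The ingredients are known. Improving a minimum-distance estimate by one
scoring step is Le~Cam's method~\cite{LeCam56,BKRW93}. Bounded, recentered
scores come from robust statistics~\cite{HRRS86}, and a growing truncation
level is used for privacy in~\cite{AM21}. The closest private designs are
in the local model, where each record is randomized separately and the
variance $1/(nI(\theta))$ is out of reach: the split-sample one-step
procedure of Duchi and Ruan~\cite{DR18} and the two-stage procedure of
Steinberger~\cite{Ste23}. What we add is an arrangement of these ideas in
which the whole proof, including the bound on mean squared error, is
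elementary.

\section{Definitions}

Let $f_t(x)=f(x;t)$ be probability densities with respect to a
$\sigma$-finite measure on a space $D$. As in~\cite{Smith08}, we present
the proof for a one-dimensional parameter space $\Theta=[0,\Lambda]$.
Remarks~\ref{rem:open} and~\ref{rem:dim} cover other intervals and higher
dimensions. We write $P_t$, $\E_t$ and $\Var_t$ for probability, mean and
variance under $f_t$. Constants in $O(\cdot)$ depend only on the model.

\paragraph{Differential Privacy}
Two data sets in $D^n$ are \emph{neighbors} if they differ in one entry.

\begin{definition}[\cite{DMNS06}]
A randomized estimator $T$ is \emph{$\eps$-differentially private} if
$\Pr(T(x)\in S)\le e^\eps\Pr(T(x')\in S)$ whenever $x,x'$ are neighbors
and $S$ is measurable.
\end{definition}

The Laplace distribution $\Lap(\lambda)$ has density
$e^{-|y|/\lambda}/(2\lambda)$, mean $0$, variance $2\lambda^2$ and fourth
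moment $24\lambda^4$.

\paragraph{Efficiency and Regularity}
A dot denotes differentiation in the parameter. The \emph{score} is
$s_t=\dot f_t/f_t$, and the \emph{Fisher information} is $I(t)=\E_t s_t^2$.
For $X=(X_1,\dots,X_n)$ drawn i.i.d.\ from $f_\theta$, let
$J_T(\theta)=\E(T(X)-\theta)^2$, where the expectation includes the
randomness of $T$. We call $T$ \emph{asymptotically efficient} if
$J_T(\theta)\le(1+o(1))/(nI(\theta))$ for every $\theta$.

\begin{definition}
The model is \emph{regular} if
\begin{itemize}
\item[(R1)] for each $x$, the function $t\mapsto f_t(x)$ is positive and
twice continuously differentiable;
\item[(R2)] distinct parameters give distinct distributions, and $I(t)>0$
for all $t$;
\item[(R3)] $\E_t s_t^4$ and $\E_t\dot s_t^{\,2}$ are bounded on $\Theta$.
\end{itemize}
\end{definition}

Smith does not list his regularity conditions, and refers instead to the
classical theory of the bias of the MLE. Conditions (R1)--(R3) are among
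the customary hypotheses of that theory. In particular, he requires a
bounded derivative for the leading bias coefficient, which is
$-\E_t(s_t^3+s_t\dot s_t)/(2I(t)^2)$~\cite{Firth93}, and both moments in
(R3) occur in the formula for that derivative. From now on the model is
regular.

\begin{lemma}\label{lem:taylor}
If $g$ is measurable and $|g|\le B$, then $\E_t g$ has the continuous
derivative $\E_t(gs_t)$, and for all $t,\theta\in\Theta$,
\begin{equation}\label{eq:taylor}
\E_\theta g-\E_t g=(\theta-t)\E_t(gs_t)+O\big(B(\theta-t)^2\big)
=O\big(B|\theta-t|\big).
\end{equation}
Moreover $\E_t s_t=0$, $\min_\Theta I>0$, and $1/I$ is Lipschitz.
\end{lemma}

\begin{proof}
By (R3), the $L^1$ norms of
\[
\dot f_t=s_tf_t,\qquad \ddot f_t=(\dot s_t+s_t^2)f_t,\qquad
\partial_t(s_t^2f_t)=(2s_t\dot s_t+s_t^3)f_t
\]
are bounded in $t$. Integrate each in $t$ and apply Fubini's theorem. The
first two show that $\E_t g$ is a primitive of $\E_t(gs_t)$, which is
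$O(B)$ and has Lipschitz constant $O(B)$. This gives~\eqref{eq:taylor}, and
$g=1$ gives $\E_t s_t=0$. The third shows that $I$ is Lipschitz. Since $I$
is positive and $\Theta$ is compact, the remaining claims follow.
\end{proof}

\paragraph{Locating the Parameter}
The probabilities of finitely many events determine the parameter stably.

\begin{lemma}\label{lem:sets}
There are measurable sets $A_1,\dots,A_d\subseteq D$ such that the vector
$q(t)=(P_t(A_j))_{j\le d}$ satisfies
$|\theta-t|=O(\|q(\theta)-q(t)\|)$ for all $t,\theta\in\Theta$.
\end{lemma}

\begin{proof}
For a set $A$, consider the slope $(P_\theta(A)-P_t(A))/(\theta-t)$,
defined to be $\E_t(\one_As_t)$ when $\theta=t$. By
Lemma~\ref{lem:taylor}, it is continuous on $\Theta^2$. At each point of
$\Theta^2$, some $A$ has nonzero slope. Off the diagonal, this is because
$P_\theta\ne P_t$. On the diagonal, $A=\{s_t>0\}$ works, because $s_t$ has
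mean zero and positive variance. By compactness, there are finitely many
sets whose slopes have no common zero. The norm of their vector of slopes
then has a positive minimum on $\Theta^2$.
\end{proof}

\paragraph{Correcting a Guess}
For a truncation level $k\ge2$, put
\[
g_t=s_t\,\one\{s_t^2\le k\},\qquad
\psi_t=\frac{g_t-\E_t g_t}{\E_t g_t^2},\qquad
B=\sup_{t,x}|\psi_t(x)|.
\]
If the guess $t$ is close to $\theta$, then $t+\psi_t(X_1)$ is a nearly
unbiased, nearly efficient estimate of $\theta$ from a single observation.

\begin{lemma}\label{lem:psi}
For all sufficiently large $k$, we have $B=O(\sqrt k)$ and, for all
$t,\theta\in\Theta$,
\[
t+\E_\theta\psi_t=\theta+O\big(\sqrt k\,(\theta-t)^2\big),\qquad
\Var_\theta\psi_t=\frac1{I(\theta)}+O\Big(\frac1k+k|\theta-t|\Big).
\]
\end{lemma}

\begin{proof}
Truncation has a small effect on the first two moments:
\[
|\E_t g_t|=|\E_t(s_t-g_t)|\le k^{-3/2}\E_t s_t^4,\qquad
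0\le I(t)-\E_t g_t^2\le k^{-1}\E_t s_t^4 .
\]
So for large $k$ we have $\E_t g_t^2\ge\frac12\min I$, hence
$B=O(\sqrt k)$ and $\E_t\psi_t^2=1/I(t)+O(1/k)$.

By construction $\E_t\psi_t=0$. Also $\E_t(\psi_ts_t)=1$, because
$g_ts_t=g_t^2$ and $\E_t s_t=0$. The formula for the mean is thus
\eqref{eq:taylor} with $g=\psi_t$. By~\eqref{eq:taylor} again, both
$\E_\theta\psi_t^2-\E_t\psi_t^2$ and
$(\E_\theta\psi_t)^2\le B|\E_\theta\psi_t|$ are $O(k|\theta-t|)$. The
formula for the variance follows, since $1/I$ is Lipschitz.
\end{proof}

\section{A Private, Efficient One-Step Estimator}

\begin{theorem}\label{thm:main}
Every regular model has a constant $C$ with the following property. For
$0<\eps\le1$ and $n\eps^2\ge C$, there is an $\eps$-differentially private
estimator $T$ such that, uniformly in $\theta\in\Theta$,
\[
J_T(\theta)=\frac{1+O(n^{-1/5}\eps^{-2/5})}{nI(\theta)} .
\]
If $n\eps^2\to\infty$, then $T$ is asymptotically efficient, its bias is
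$o(n^{-1/2})$, and
\[
\sqrt n\,(T(X)-\theta)\indist N\big(0,1/I(\theta)\big).
\]
\end{theorem}

The limit law is the classical one for the MLE. Taking $\eps=n^{-1/3}$,
say, gives an efficient estimator with $\eps\to0$. The error bound
implies~\eqref{eq:smith} because $\eps\le1$; Remark~\ref{rem:eps} treats
the other values of $\eps$.

The estimator is given in Algorithm~\ref{alg:main}. A single parameter $k$
sets both the truncation level and the share of the data used for the
first guess:
\[
k=(n\eps^2)^{1/5},\qquad m=\lceil n/k\rceil,\qquad \ell=n-m .
\]
Choose $C$ so that $k\ge2$ and Lemma~\ref{lem:psi} applies. Then
\begin{equation}\label{eq:sizes}
n\ge k^5,\qquad m\eps^2\ge1,\qquad n/\ell=1+O(1/k).
\end{equation}

\begin{algorithm}[ht]
\caption{The estimator $T$, given $x\in D^n$ and $\eps$. All noise
variables are independent.}
\label{alg:main}
\begin{algorithmic}[1]
\STATE For $j=1,\dots,d$, draw $R_j\sim\Lap(d/\eps)$ and set
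$Y_j=\frac1m\big(\#\{i\le m:x_i\in A_j\}+R_j\big)$.
\STATE Let $\tau$ be the smallest $t\in\Theta$ that minimizes
$\|Y-q(t)\|$.
\STATE Draw $R\sim\Lap(2B/\eps)$ and output
$T=\tau+\frac1\ell\big(\sum_{i>m}\psi_\tau(x_i)+R\big)$.
\end{algorithmic}
\end{algorithm}

The theorem follows from the next two lemmas. The first is the standard
analysis of Laplace noise~\cite{DMNS06}.

\begin{lemma}
The estimator $T$ is $\eps$-differentially private.
\end{lemma}

\begin{proof}
By the triangle inequality, shifting a vector of independent
$\Lap(\lambda)$ variables by $a$ changes its density by a factor of at most
$e^{\|a\|_1/\lambda}$. Write the joint density of $(Y,T)$ as the density of
$Y$ times the conditional density of $T$ given $Y$. Changing a record $x_i$
with $i\le m$ affects only the first factor, and moves the vector of counts
by at most $d$ in $\|\cdot\|_1$. Changing a record with $i>m$ affects only
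the second factor, and moves the sum in Step~3 by at most $2B$. In both
cases the joint density changes by a factor of at most $e^\eps$. Now
integrate over $\{T\in S\}$.
\end{proof}

\begin{lemma}\label{lem:eff}
Let $X_1,\dots,X_n$ be i.i.d.\ from $f_\theta$. Then
$nJ_T(\theta)=1/I(\theta)+O(1/k)$ and $\sqrt n\,(\E T-\theta)=O(1/k)$. If
$k\to\infty$, then $\sqrt n\,(T-\theta)\indist N(0,1/I(\theta))$.
\end{lemma}

\begin{proof}
\emph{The first guess.} Each coordinate of $Y-q(\theta)$ is an average of
$m$ independent centered variables bounded by $1$, plus Laplace noise of
scale $d/(m\eps)\le d/\sqrt m$. Its fourth moment is therefore $O(m^{-2})$.
The choice of $\tau$ gives $\|q(\tau)-q(\theta)\|\le2\|Y-q(\theta)\|$. By
Lemma~\ref{lem:sets} and Jensen's inequality,
\[
\E(\tau-\theta)^4=O(k^2/n^2),\qquad \E|\tau-\theta|=O\big(\sqrt{k/n}\big).
\]

\emph{The error.} Let $b(t)=t+\E_\theta\psi_t-\theta$ and
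$v(t)=\Var_\theta\psi_t$. By Lemma~\ref{lem:psi} and~\eqref{eq:sizes},
\begin{equation}\label{eq:bv}
n\E b(\tau)^2=O\Big(\frac{k^3}{n}\Big)=O\Big(\frac1{k^2}\Big),\qquad
\E\Big|v(\tau)-\frac1{I(\theta)}\Big|
=O\Big(\frac1k+\frac{k^{3/2}}{\sqrt n}\Big)=O\Big(\frac1k\Big).
\end{equation}
The last $\ell$ observations are independent of $\tau$, so
\[
T-\theta=b(\tau)+\frac{W}{\sqrt\ell}+\frac R\ell ,
\]
where, given $\tau$, the variable $\sqrt\ell\,W$ is a sum of $\ell$ i.i.d.\
centered variables with variance $v(\tau)$ and absolute value at most $2B$.
The noise $R$ is centered and independent of $(\tau,W)$, and
$n\E(R/\ell)^2=O(k/(n\eps^2))=O(k^{-4})$. The cross terms have mean zero,
so
\[
nJ_T(\theta)=n\E b(\tau)^2+\frac n\ell\E v(\tau)+n\E(R/\ell)^2
=\frac1{I(\theta)}+O\Big(\frac1k\Big).
\]
The bias is $\E b(\tau)$, which is $O(1/(k\sqrt n))$ by~\eqref{eq:bv}.

\emph{The limit law.} Let $k\to\infty$. We have seen that
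$\sqrt n\,b(\tau)$ and $\sqrt n\,R/\ell$ tend to $0$ in mean square, and
$n/\ell\to1$. It remains to find the limit of $W$. For fixed real $u$,
\[
\E\big(e^{iuW}\mid\tau\big)
=\Big(1-\frac{u^2v(\tau)/2+O(|u|^3B^3/\sqrt\ell)}{\ell}\Big)^{\ell}.
\]
Here $B^3/\sqrt\ell=O(1/k)$, and $v(\tau)\to1/I(\theta)$ in probability
by~\eqref{eq:bv}. So the conditional expectation tends in probability to
$e^{-u^2/(2I(\theta))}$. It has modulus at most $1$, so $\E e^{iuW}$ has
the same limit. Hence $W\indist N(0,1/I(\theta))$.
\end{proof}

\begin{remark}[Other values of $\eps$]\label{rem:eps}
If $n\eps^2<C$, run Steps 1 and 2 with $m=n$ and output $\tau$. This is
private. By Lemma~\ref{lem:sets}, its mean squared error is
$O(1/n+(n\eps)^{-2})=O((n\eps)^{-2})$. The error is also at most
$\Lambda^2$, so it is $O((n\eps)^{-6/5})$, which is the
bound~\eqref{eq:smith} in this range.

If $\eps>1$, use the estimator for $\eps=1$, whose relative excess error is
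$O(n^{-1/5})$. This gives~\eqref{eq:smith} for bounded $\eps$. For
unbounded $\eps$, it lies within the additional $o(1)$ term in the bound
that Smith derives~\cite[proof of Lemma 3.3]{Smith08}.
\end{remark}

\begin{remark}[Other intervals]\label{rem:open}
Let $\Theta$ be any interval, possibly open or unbounded, and suppose the
model is regular on each compact subinterval. Write $\Theta$ as an
increasing union of compact intervals $\Theta_j$. For the estimator built
on $\Theta_j$ and for $\theta\in\Theta_j$, every error term that must
vanish in the proof of Lemma~\ref{lem:eff} is at most $C_j/k$ once
$k\ge C_j$, for some constant $C_j$. If $n\eps^2\to\infty$, let $j$ tend to
infinity so slowly that $C_j/k\to0$. The resulting estimator is private,
and it is asymptotically efficient, unbiased and normal at every
$\theta\in\Theta$.
\end{remark}

\begin{remark}[Higher dimensions]\label{rem:dim}
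Let $\Theta\subseteq\mathbb R^p$ be compact and convex with nonempty
interior, with $p$ fixed. Read (R2) with $I(t)$ positive definite, and (R3)
with norms. Lemma~\ref{lem:taylor} follows by integrating along segments.
In Lemma~\ref{lem:sets}, use the slope
\[
\int_0^1 w^\top\nabla P_{t+rhw}(A)\,dr
\]
on the compact set of triples $(t,w,h)$ with $\|w\|=1$, $h\ge0$ and
$t,t+hw\in\Theta$. For $h>0$ it equals $(P_{t+hw}(A)-P_t(A))/h$, and for
$h=0$ it is positive when $A=\{w^\top s_t>0\}$. Finally, put
\[
g_t=s_t\one\{\|s_t\|^2\le k\},\qquad
\psi_t=(\E_t g_tg_t^\top)^{-1}(g_t-\E_t g_t),\qquad
B=\sup_{t,x}\|\psi_t(x)\|_1,
\]
and add independent $\Lap(2B/\eps)$ noise to each coordinate of the sum in
Step~3. Then $\E_t(\psi_ts_t^\top)$ is the identity matrix. The same
calculations, with covariance matrices in place of variances, give
$n\E(T-\theta)(T-\theta)^\top=I(\theta)^{-1}+O(1/k)$ and the limit law
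$N(0,I(\theta)^{-1})$.
\end{remark}

\end{document}
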